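# PARTIALLY ASYNCHRONOUS SOR FOR NONSYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS: A DOUBLY EXPONENTIAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable symmetric positive semidefinite linear complementarity problem, partially asynchronous successive overrelaxation (SOR) converges for any time frame once the relaxation factor is small enough. We ask how much asymmetry this property survives, measuring the skew part of the matrix in the energy seminorm of its symmetric part. The amount $\eta_n$ that is safe for all positive semidefinite matrices of order $n$ is shown to be positive but doubly exponentially small: $\log_2\log_2(1/\eta_n)=n+O(\log n)$. The lower bound is obtained by constructing a convex, generally nonquadratic, potential for the nonsymmetric problem. The upper bound comes from examples that involve no communication delays.

**Key words.** Linear complementarity, asynchronous methods, successive overrelaxation, sectorial matrices, Whitney extension.

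## 1. Introduction.

Given a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $x$ such that

$$Mx+q\ge 0,\qquad x\ge 0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

De Leone [4] gave two kinds of convergence conditions for asynchronous SOR applied to (1.1). For nonsymmetric $M$ they are forms of diagonal dominance, as in [2, 13]. For symmetric positive semidefinite $M$ no dominance is needed: whatever the time frame $B$ of the asynchronism, a relaxation factor of order $1/B$ suffices.

Later work has kept this division. The symmetric theory rests on the descent of an objective function [1, §7.5], and has been supplemented by linear rates [12] and locally chosen stepsizes [14]. In the absence of an objective function, the recent analysis of partially asynchronous games by Wang, Yi, Zavlanos and Johansson [15] again assumes weighted diagonal dominance. That paper also gives an indefinite $3\times3$ example in which small stepsizes do not help.

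Our question is whether the symmetric theorem of [4] needs exact symmetry. Perturbing the usual descent argument allows an asymmetry that tends to zero as $B$ or the condition number of $M$ grows. We show that there is an allowance which depends on $n$ alone, and that the best such allowance is $2^{-2^{n+O(\log n)}}$. We know of no earlier bound that is uniform in $B$ and in the symmetric part of $M$, and of no earlier indication of the doubly exponential behavior.

The closest work in method is that of Kirchheim, Kopecká and Müller [5, 6] on products of orthogonal projections, which correspond to symmetric $M$. They bound the squared displacement of the iterates by the loss of energy, with a constant independent of the position of the subspaces. From their work we borrow the idea of using Whitney extension to build functions whose gradients are constrained along given subspaces. Lemma 3.3 below is a linear instance of Mostowski's Lipschitz stratifications [10]. The repeated squaring in Section 5 was suggested by the lower bounds for quantifier elimination [3, 16].

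The algorithm and the main result are stated in Section 2. In Section 3 every Lipschitz vector field vanishing at the origin is split into a gradient and a field tangent to $n$ given hyperplanes, with a bound independent of the hyperplanes. Section 4 derives from this a convex potential for (1.1), and then linear convergence. Section 5 constructs the examples of nonconvergence.

The following notation is used. The vector $x_+$ has components $\max(x_i,0)$, $e$ is the vector of ones, and $e_i$ is the $i$th coordinate vector. Row $i$ of $M$ is $M_i^T$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho(\cdot)$ is the spectral radius. Positive (semi)definite matrices need not be symmetric. The orthogonal projector onto a subspace $F$ is $P_F$, and $\mathbb B(y,r)$ is an open ball. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. A field $f:\mathbb R^n\to\mathbb R^n$ is *tangent* to a subspace $F$ if $f(F)\subset F$.

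## 2. The algorithm and the critical asymmetry.

We use the model of [4].

**Partially Asynchronous SOR Algorithm**

Choose $\lambda\in(0,1]$, $\omega>0$, a positive diagonal matrix $E$ and $x^0\ge0$. Component $i$ is left unchanged except at the instants $t$ in a set $\mathcal T_i$, when

$$x_i^{t+1}:=(1-\lambda)x_i^t+\lambda\left(x_i^t-\omega E_{ii}\left(M_i^Tx^{i,t}+q_i\right)\right)_+,\qquad x^{i,t}_j:=x_j^{\tau_{ji}(t)}.$$

A *schedule with time frame $B$* is a choice of the sets $\mathcal T_i$ and the instants $\tau_{ji}(t)$ such that:

**A1** Any $B$ consecutive instants include a member of each $\mathcal T_i$.

**A2** $\max(0,t-B)\le\tau_{ji}(t)\le t$.

**A3** $\tau_{ii}(t)=t$.

The schedule has *no delays* if $\tau_{ji}(t)=t$ always. We write $\mathcal L$ for the largest number of components updated at one instant.

Let $M$ be positive semidefinite, $S:=(M+M^T)/2$ and $K:=(M-M^T)/2$. The *asymmetry* $\eta(M)$ is the least $\eta\ge 0$ such that

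$$|x^TKy|\le\eta\,(x^TSx)^{1/2}(y^TSy)^{1/2}\qquad\forall x,y\in\mathbb R^n, \tag{2.1}$$

and is $+\infty$ if there is none. It is the tangent of the half-angle of the smallest sector about the positive real axis containing the numerical range of $M$. By (2.1), the asymmetry does not increase when $M$ is replaced by $A^TMA$, by $M+\varepsilon I$ with $\varepsilon>0$, or by the direct sum of $M$ and a positive scalar.

We call $M$ *tolerant* if the following holds. For every $q$ for which (1.1) is solvable, every $E$ and every $B$, there is $\bar\omega>0$ such that the algorithm with $\lambda=1$ and $\omega<\bar\omega$ converges to a solution, for all $x^0\ge0$ and all schedules with time frame $B$. The *critical asymmetry* is

$$\eta_n:=\sup\{\eta:\ \text{every positive semidefinite } M\in\mathbb R^{n\times n}\text{ with }\eta(M)\le\eta\text{ is tolerant}\}.$$

THEOREM 2.1. *There is an absolute constant $c$ such that*

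$$\eta_n\ge n^{-cn2^n}\quad(n\ge2),\qquad\qquad \eta_n\le 2^{-2^{n-12}/n}\quad(n\ge13).$$

*In particular, $\log_2\log_2(1/\eta_n)=n+O(\log n)$.*

The first inequality follows from Theorem 4.2 with $\theta=1/2$, and the second from Theorem 5.4.

## 3. Lipschitz fields tangent to hyperplanes.

In this section $n\ge2$, and $C$ denotes absolute constants that may change from line to line.

A *jet* on a set $Z\subset\mathbb R^n$ assigns a number $\psi(y)$ and a vector $p(y)$ to each $y\in Z$. It is *$L$-compatible* if, for all $y,y'\in Z$,

$$\|p(y')-p(y)\|\le L\|y'-y\|,\qquad |\psi(y')-\psi(y)-p(y)^T(y'-y)|\le L\|y'-y\|^2.$$

We quote the following dimension-free form of Whitney's extension theorem, due to Wells [17] and Le Gruyer [7].

LEMMA 3.1. *For every $L$-compatible jet on $Z$ there is a $5L$-smooth function $\Psi$ with $\Psi=\psi$ and $\nabla\Psi=p$ on $Z$.* □

LEMMA 3.2. *Let $F$ be a subspace and $\ell$ a linear functional. If $f$ is $L$-Lipschitz and tangent to both $F$ and $F\cap\ker\ell$, then $|\ell(f(y))|\le L|\ell(y)|$ for all $y\in F$.*

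*Proof.* Let $\sigma$ be the norm of $\ell$ on $F$, and let $y'$ be the orthogonal projection of $y$ onto $F\cap\ker\ell$. Then

$$|\ell(f(y))|=|\ell(f(y)-f(y'))|\le\sigma L\|y-y'\|=L|\ell(y)|.\qquad\square$$

Fix hyperplanes $H_1,\dots,H_n$ through the origin. We define families $\mathcal X_k$ of $k$-dimensional subspaces, starting from $\mathcal X_n:=\{\mathbb R^n\}$ and $\mathcal X_{n-1}:=\{H_1,\dots,H_n\}$. For $k=n-1,\dots,1$, the family $\mathcal X_{k-1}$ consists of the following subspaces of each $F\in\mathcal X_k$:

(a) for each $F'\in\mathcal X_k$, including $F'=F$, the subspace $F\cap u^\perp$, where $u$ is one unit vector of $F$ at maximal distance from $F'$;

(b) for each pair $F',F''\in\mathcal X_{k+1}$ and each row $\ell$ of $P_{F'}-P_{F''}$ that does not vanish identically on $F$, the subspace $F\cap\ker\ell$.

Let $X_k$ be the union of the members of $\mathcal X_k$. Then $\{0\}=X_0\subset X_1\subset\dots\subset X_{n-1}$. Moreover

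$$|\mathcal X_k|\le N_k:=(2n)^{2^{n-k}-1}, \tag{3.1}$$

because $N_k^2+nN_{k+1}^2N_k\le 2nN_k^2=N_{k-1}$.

Rule (a) ensures that, for $1\le k\le n-1$, $F,F'\in\mathcal X_k$ and $y\in F$,

$$\|P_F-P_{F'}\|\,\operatorname{dist}(y,X_{k-1})\le\operatorname{dist}(y,F')=\|(P_F-P_{F'})y\|. \tag{3.2}$$

Indeed, since $F$ and $F'$ have equal dimension, $\|P_F-P_{F'}\|$ equals the largest singular value $\sigma$ of $I-P_{F'}$ restricted to $F$. The vector $u$ in (a) is a corresponding right singular vector. Hence $\operatorname{dist}(y,F')\ge\sigma|u^Ty|=\sigma\operatorname{dist}(y,F\cap u^\perp)$.

Rule (b) is used in the next lemma.

LEMMA 3.3. *Let $1\le k\le n-1$, and let $f$ be $L$-Lipschitz and tangent to all members of $\mathcal X_0,\dots,\mathcal X_{k-1}$. Then*

$$g(y):=(I-P_F)f(y),\qquad y\in F\in\mathcal X_k,$$

*is well defined and $4L$-Lipschitz on $X_k$, and it vanishes on $X_{k-1}$.*

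*Proof.* Let $y\in F$ and $y'\in F'$ with $F,F'\in\mathcal X_k$, and put $T:=P_F-P_{F'}$. Let $\bar y$ be a point of $X_{k-1}$ nearest to $y$, say $\bar y\in F''\in\mathcal X_{k-1}$. For each row $\ell$ of $T$, the subspace $F''\cap\ker\ell$ equals $F''$ or belongs to $\mathcal X_{k-2}$. Lemma 3.2 therefore gives $\|Tf(\bar y)\|\le L\|T\bar y\|$. Using (3.2),

$$\|Tf(y)\|\le L\|Ty\|+2L\|T\|\,\|y-\bar y\|\le3L\|Ty\|\le3L\|y-y'\|.$$

Consequently

$$\|(I-P_F)f(y)-(I-P_{F'})f(y')\|\le\|Tf(y)\|+\|f(y)-f(y')\|\le4L\|y-y'\|.$$

The case $y=y'$ shows that $g$ is well defined. Each member of $\mathcal X_{k-1}$ lies in a member of $\mathcal X_k$, and $f$ is tangent to the former, so $g=0$ on $X_{k-1}$. □

We next realize $g$, locally, as the normal part of a gradient. Correcting the members of $\mathcal X_k$ one after another would lose a constant factor each time. A minimum spanning forest keeps the total loss polynomial in their number.

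LEMMA 3.4. *Let $1\le k\le n-1$, $N:=N_k$, $y_0\in X_k$, $r:=\operatorname{dist}(y_0,X_{k-1})>0$ and $h:=r/(100N)$. Let $g:X_k\to\mathbb R^n$ be $1$-Lipschitz, vanish outside $\mathbb B(y_0,h)$, and satisfy $g(y)\perp F$ whenever $y\in F\in\mathcal X_k$. Then there is a $CN^4$-smooth function $\Psi$, vanishing outside $U:=\mathbb B(y_0,r/10)$, such that*

$$(I-P_F)\nabla\Psi=g\quad\text{on every }F\in\mathcal X_k.$$

*Proof. Step 1: a single subspace.* Every point of $F\in\mathcal X_k$ is within $h$ of a point of $F$ outside $\mathbb B(y_0,h)$, so $\|g\|\le h$. Consider the jet equal to $(0,g)$ on $F$ and to $(0,0)$ outside $\mathbb B(y_0,2h)$. It is $1$-compatible, because $g\perp F$ and because points where $g\neq0$ are at distance at least $h$ from the complement of that ball. Let $\Psi_F$ be a $5$-smooth extension. Then $\|\nabla\Psi_F\|\le10h$ and $|\Psi_F|\le10h^2$ everywhere.

*Step 2: a forest.* Let $\mathcal F$ consist of the members of $\mathcal X_k$ that meet $U$. For $F,F'\in\mathcal F$ put

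$$\delta(F,F'):=\|(P_F-P_{F'})y_0\|.$$

This function satisfies the triangle inequality. With $T:=P_F-P_{F'}$, inequality (3.2) at a point of $F\cap U$ gives $0.9r\|T\|\le\delta(F,F')+0.1r\|T\|$. Hence

$$\|T\|\le\frac{\delta(F,F')}{0.8r},\qquad \tfrac12\delta(F,F')\le\|Ty\|\le\tfrac32\delta(F,F')\quad\text{for }y\in\mathbb B(y_0,0.4r). \tag{3.3}$$

Join $F$ and $F'$ by an edge of length $\delta(F,F')$ whenever this length is at most $h$, and take a minimum spanning forest of the resulting graph. If $\delta(F,F')\le h$, the forest joins $F$ to $F'$ by fewer than $N$ edges, each of length at most $\delta(F,F')$.

Choose a root in each tree and let $F^+$ denote the parent of $F$. Define

$$\Theta_F:=\Psi_F\ \text{ if $F$ is a root},\qquad \Theta_F:=\Theta_{F^+}\circ P_F+\Psi_F\ \text{ otherwise}.$$

By induction along the trees, $\Theta_F$ is $5N$-smooth and

$$\|\nabla\Theta_F\|\le10Nh=r/10,\qquad|\Theta_F|\le10Nh^2. \tag{3.4}$$

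The gradient of $\Theta_{F^+}\circ P_F$ lies in $F$, so

$$(I-P_F)\nabla\Theta_F=g\quad\text{on }F. \tag{3.5}$$

Let $y\in F\cap U$, and project it successively onto the ancestors of $F$. By (3.3) each projection moves the point by at most $3h/2$, so it stays within $0.015r$ of $y$. If $\|y-y_0\|\ge r/20$, all these points lie outside $\mathbb B(y_0,2h)$. Unfolding the recursion, we get

$$\Theta_F(y)=0,\quad\nabla\Theta_F(y)=0\qquad\text{for }y\in F\cap U,\ \ \|y-y_0\|\ge r/20. \tag{3.6}$$

*Step 3: comparison along an edge.* Let $D:=\Theta_F-\Theta_{F^+}$. This function is $10N$-smooth and vanishes on $F$, so its gradient on $F$ is orthogonal to $F$. For $z\in F\cap\mathbb B(y_0,0.4r)$ and $z':=P_{F^+}z$, equation (3.5) for $F$ and for $F^+$ gives

$$\begin{aligned}\nabla D(z)&=g(z)-(I-P_F)\nabla\Theta_{F^+}(z)\\&=g(z)-g(z')+(I-P_{F^+})\left(\nabla\Theta_{F^+}(z')-\nabla\Theta_{F^+}(z)\right)+(P_F-P_{F^+})\nabla\Theta_{F^+}(z).\end{aligned}$$

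By (3.3) and (3.4),

$$D(z)=0,\qquad\|\nabla D(z)\|\le10N\,\delta(F,F^+). \tag{3.7}$$

*Step 4: comparison of any two subspaces.* Let $F,F'\in\mathcal F$, $\delta:=\delta(F,F')$ and $y\in F\cap U$. We claim that

$$\|\nabla\Theta_F(y)-\nabla\Theta_{F'}(y)\|\le CN^3\delta,\qquad|\Theta_F(y)-\Theta_{F'}(y)|\le CN^4\delta^2. \tag{3.8}$$

For $\delta>h$ this follows from (3.4). For $\delta\le h$, consider an edge of the forest path from $F$ to $F'$, with child endpoint $F''$ and difference function $D$. Since $\delta(F,F'')\le N\delta$, the point $z:=P_{F''}y$ satisfies $\|y-z\|\le\frac32N\delta\le0.015r$. Expanding $D$ about $z$ and using (3.7), we find $\|\nabla D(y)\|\le CN^2\delta$ and $|D(y)|\le CN^3\delta^2$. Summation over the path proves (3.8).

*Step 5: extension.* Assign to each $y\in F\cap U$, $F\in\mathcal F$, the pair $(\Theta_F(y),\nabla\Theta_F(y))$. If $y'\in F'\cap U$, then $\delta(F,F')\le2\|y-y'\|$ by (3.3). By (3.8) and the smoothness of $\Theta_{F'}$, this jet is well defined and $CN^4$-compatible. By (3.4) and (3.6) it remains so when the zero jet outside $U$ is added. Extend it by Lemma 3.1. The required identity holds in $U$ by (3.5), and outside $U$ both of its sides vanish. □

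These lemmas give the decomposition that we need.

THEOREM 3.5. *There is an absolute constant $c_0>0$ such that the following holds with $\Gamma_n:=n^{c_0n2^n}$. Let $H_1,\dots,H_n$ be hyperplanes through the origin of $\mathbb R^n$, and let $f$ be an $L$-Lipschitz field with $f(0)=0$. Then*

$$f=\nabla\Phi+\beta,$$

*where $\beta$ is $\Gamma_nL$-Lipschitz, is tangent to every $H_i$, and vanishes at the origin.*

*Proof.* Let $1\le k\le n-1$ and $N:=N_k$, and suppose that $f$ satisfies the hypotheses of Lemma 3.3. We construct $\Psi$ such that $f-\nabla\Psi$ is $N^{Cn}L$-Lipschitz and tangent to all members of $\mathcal X_0,\dots,\mathcal X_k$. The given field is tangent to $\{0\}$, and $\prod_{k=1}^{n-1}N_k\le(2n)^{2^n}$ by (3.1). The theorem thus follows by applying the construction for $k=1,\dots,n-1$ in turn.

Let $g$ be as in Lemma 3.3 and $r(y):=\operatorname{dist}(y,X_{k-1})$, so that $\|g(y)\|\le4Lr(y)$. Choose a maximal family of points $y_j\in X_k\setminus X_{k-1}$ for which the balls $\mathbb B(y_j,h_j/10)$ are disjoint, where $r_j:=r(y_j)$ and $h_j:=r_j/(100N)$. Since $r$ is $1$-Lipschitz, maximality implies that the balls $\mathbb B(y_j,h_j/2)$ cover $X_k\setminus X_{k-1}$.

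If $y\in U_j:=\mathbb B(y_j,r_j/10)$, then $0.9r_j\le r(y)\le1.1r_j$. A comparison of volumes shows that each point lies in at most $m:=(300N)^n$ of the $U_j$, and that this family is locally finite off $X_{k-1}$. Put

$$\vartheta_j(y):=\min\left\{1,\left(2-2\|y-y_j\|/h_j\right)_+\right\},\qquad\phi_j:=\frac{\vartheta_j}{\max\{1,\sum_i\vartheta_i\}}.$$

The $\phi_j$ sum to $1$ on $X_k\setminus X_{k-1}$. Overlapping balls have comparable radii, so $\phi_j$ is $(Cm/h_j)$-Lipschitz. It follows that $\phi_jg$ is $CmNL$-Lipschitz.

Apply Lemma 3.4 to a multiple of $\phi_jg$ and rescale. This gives a function $\Psi_j$ that vanishes outside $U_j$, is $L'$-smooth with $L':=CmN^5L$, and satisfies $(I-P_F)\nabla\Psi_j=\phi_jg$ on each $F\in\mathcal X_k$.

Let $\Psi:=\sum_j\Psi_j$. Since $|\Psi(y)|\le mL'r(y)^2$, this function is differentiable at points of $X_{k-1}$, with gradient zero. Thus $\nabla\Psi=\sum_j\nabla\Psi_j$ everywhere, and $\nabla\Psi$ is $2mL'$-Lipschitz. The field $f-\nabla\Psi$ agrees with $f$ on $X_{k-1}$ and has zero normal part on each $F\in\mathcal X_k$. Its Lipschitz constant is at most $L+2mL'\le N^{Cn}L$. □

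## 4. The Partially Asynchronous Algorithm for nearly symmetric problems.

Write $w(x):=Mx+q$. In the symmetric case $w$ is the gradient of a convex quadratic. We now find a convex function whose gradient matches $w$ up to a small relative error *in each component*. The notion is akin to the ordinal potentials of game theory [9].

THEOREM 4.1. *Let $n\ge2$ and $0<\theta<1$, and let $M$ be positive semidefinite with*

$$\eta(M)\le\frac{\theta}{4\Gamma_n}. \tag{4.1}$$

*For every $q$ there is a convex, continuously differentiable function $V$ such that, for all $x$, $s$ and $i$,*

$$|\partial_iV(x)-w_i(x)|\le\theta\,|w_i(x)|, \tag{4.2}$$

$$V(x+s)\le V(x)+\nabla V(x)^Ts+\frac{1+\theta}{2}\,s^TMs. \tag{4.3}$$

*The solutions of (1.1) are exactly the minimizers of $V$ over $x\ge0$.*

*Proof.* Suppose first that $M$ is positive definite. Put

$$J:=S^{-1/2}KS^{-1/2},\qquad G:=I+J,\qquad y:=S^{1/2}(x+M^{-1}q).$$

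Then $\|J\|=\eta(M)=:\eta$, and $w_i(x)=\ell_i(y)$, where $\ell_i(y):=(S^{1/2}Gy)_i$.

We apply Theorem 3.5 repeatedly with $H_i:=\ker\ell_i$. Start from $f_0(y):=Jy$, decompose $f_j=\nabla\Phi_j+\beta_j$ with $\Phi_j(0)=0$, and set $f_{j+1}:=-J\beta_j$. The field $\beta_j$ is $(\Gamma_n\eta)^{j+1}$-Lipschitz, and all these fields vanish at the origin. Hence the series $\beta:=\sum_j\beta_j$, $\Phi:=\sum_j\Phi_j$ and $\sum_j\nabla\Phi_j$ converge locally uniformly. Adding the decompositions gives

$$\nabla\Phi(y)=Jy-G\beta(y).$$

The field $\beta$ is $(\theta/3)$-Lipschitz and tangent to each $H_i$. The Lipschitz constant of $\nabla\Phi$ is at most $\eta+(1+\eta)\theta/3\le\theta$. Therefore

$$V(x):=\tfrac12\|y\|^2+\Phi(y)$$

is convex and $2\|M\|$-smooth, and satisfies (4.3). Its gradient with respect to $x$ is $S^{1/2}G(y-\beta(y))$, so $\partial_iV(x)=\ell_i(y)-\ell_i(\beta(y))$. Lemma 3.2 with $F=\mathbb R^n$ gives (4.2).

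For semidefinite $M$, apply the above to $M+\varepsilon I$ and normalize the potentials by $V_\varepsilon(0)=0$. For $\varepsilon\le1$ their gradients are uniformly Lipschitz, and they are bounded at the origin by (4.2). Along a sequence $\varepsilon\to0$ the functions and their gradients converge locally uniformly. Convexity, (4.2) and (4.3) pass to the limit.

Finally, by (4.2) the numbers $\partial_iV(x)$ and $w_i(x)$ have the same sign and vanish together. Thus (1.1) is the optimality condition for minimizing $V$ over $x\ge0$. □

With $V$ in place of the quadratic objective, the descent argument of [4, §5] and the error bound technique of [8, 12] become available. We use the following result of Robinson [11]; see also [8]. If the solution set $X^*$ of (1.1) is nonempty, there are $\kappa,\varepsilon>0$ such that

$$\operatorname{dist}(x,X^*)\le\kappa\,\|\min(x,w(x))\|\quad\text{whenever }x\ge0\text{ and }\|\min(x,w(x))\|\le\varepsilon. \tag{4.4}$$

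THEOREM 4.2. *Let $M$ and $\theta$ be as in Theorem 4.1, let (1.1) be solvable, and let $\lambda=1$. Consider a schedule with time frame $B$, and suppose that*

$$\omega E_{ii}\,(2B\sqrt{\mathcal L}+1)\,\|M\|<2\,\frac{1-\theta}{1+\theta},\qquad i=1,\dots,n. \tag{4.5}$$

*Then $\{x^t\}$ converges R-linearly to a solution of (1.1). If $\mathcal L=1$ and there are no delays, (4.5) may be replaced by*

$$\omega E_{ii}M_{ii}<2\,\frac{1-\theta}{1+\theta},\qquad i=1,\dots,n. \tag{4.6}$$

*Proof.* In this proof $C$ denotes constants independent of $t$. Put $\gamma_i:=\omega E_{ii}$, $\gamma:=\max_i\gamma_i$ and $s^t:=x^{t+1}-x^t$, with $s^t:=0$ for $t<0$. For $t\in\mathcal T_i$ the updating formula gives

$$w_i(x^{i,t})\ge-s_i^t/\gamma_i,\quad\text{with equality if }x_i^{t+1}>0. \tag{4.7}$$

If $x_i^{t+1}=0$ then $s_i^t\le0$. In either case $s_i^tw_i(x^{i,t})\le-(s_i^t)^2/\gamma_i$. Also, by **A2**,

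$$|w_i(x^t)-w_i(x^{i,t})|\le\|M\|\sum_{k=t-B}^{t-1}\|s^k\|.$$

By (4.2), $\partial_iV(x^t)$ is $w_i(x^t)$ times a factor in $[1-\theta,1+\theta]$. Since $\sum_i|s_i^t|\le\sqrt{\mathcal L}\,\|s^t\|$, inequality (4.3) yields

$$V(x^{t+1})-V(x^t)\le-\left(\frac{1-\theta}{\gamma}-\frac{1+\theta}{2}\|M\|\right)\|s^t\|^2+\frac{1+\theta}{2}\sqrt{\mathcal L}\,\|M\|\sum_{k=t-B}^{t-1}\left(\|s^t\|^2+\|s^k\|^2\right).$$

Let $V^*$ be the minimum of $V$ over $x\ge0$, and put

$$R_t:=\sum_{k\ge t}\|s^k\|^2,\qquad\delta_t:=\Big(\sum_{k=t-2B}^{t-1}\|s^k\|^2\Big)^{1/2}.$$

Summing from $t$ onward and using (4.5), we obtain

$$R_t\le C\left(V(x^t)-V^*+\delta_t^2\right). \tag{4.8}$$

If $\mathcal L=1$ and there are no delays, an update of component $i$ lowers $V$ by at least $\left((1-\theta)/\gamma_i-(1+\theta)M_{ii}/2\right)(s_i^t)^2$. So (4.8) also follows from (4.6). In both cases $R_0<\infty$ and $\delta_t\to0$.

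Let $t\ge B$, and apply (4.7) to the last update of component $i$ before $t$. By **A1** and **A2**,

$$|w_i(x^t)|\le C\delta_t\ \text{ if }x_i^t>0,\qquad w_i(x^t)\ge-C\delta_t\ \text{ if }x_i^t=0. \tag{4.9}$$

Hence $\|\min(x^t,w(x^t))\|\le C\delta_t$. For large $t$, (4.4) provides $\bar x^t\in X^*$ with $\|x^t-\bar x^t\|\le C\delta_t$. Note that $x_i^t-\bar x_i^t\le0$ when $x_i^t=0$. Convexity, (4.2) and (4.9) now give

$$V(x^t)-V^*\le\sum_i\partial_iV(x^t)(x_i^t-\bar x_i^t)\le C\delta_t^2.$$

Thus (4.8) becomes $R_t\le C(R_{t-2B}-R_t)$ for large $t$, and $R_t$ decreases geometrically. It follows that $\{x^t\}$ converges R-linearly. Its limit lies in the closed set $X^*$. □

Some comments on this result are in order. For symmetric $M$ we may let $\theta\to0$. Then (4.5) becomes the bound (5.6) of [4], and (4.6) becomes the classical interval $(0,2)$. Hypothesis (4.1) does not involve $B$, and it allows any positive semidefinite symmetric part, however ill conditioned and however far from diagonal dominance.

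The potential cannot in general be quadratic. If $M$ is nonsingular and $V$ is twice differentiable at $-M^{-1}q$, then (4.2) forces each row of the Hessian there to be a positive multiple of the corresponding row of $M$. This is possible only if a positive row scaling makes $M$ symmetric.

## 5. Nonconvergence at doubly exponentially small asymmetry.

Let $G$ be positive definite of order $d$. For nonzero $a\in\mathbb R^d$, exact relaxation of the system $Gy=0$ along $a$ is the projection

$$\Pi_a:=I-\frac{aa^TG}{a^TGa}.$$

For a finite set $\mathcal A\subset\mathbb R^d$, we call $(\mathcal A,G)$ *unstable* if some finite product of the $\Pi_a$, $0\ne a\in\mathcal A$, has spectral radius greater than $1$. We write $Q_d(R)$ for the set of $z\in\mathbb Z^d$ with $\|z\|_\infty\le R$, and $O_d(R)$ for the set of $z\in\mathbb Z^d$ with $\|z\|_1\le R$.

In the plane, a small asymmetry causes instability if enough directions are available.

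LEMMA 5.1. *Let $R\ge2$ be an integer and*

$$G:=\begin{bmatrix}1&-1/R\\1/R&1\end{bmatrix}.$$

*Then $\eta(G)=1/R$, and $(Q_2(R),G)$ is unstable.*

*Proof.* The value of $\eta(G)$ is immediate from (2.1). The matrix $G$ is a multiple of the rotation by $\alpha:=\arctan(1/R)$. If $a$ has argument $\varphi$, then $\Pi_a$ projects along $a$ onto the line spanned by the unit vector $u_a$ of argument $\varphi+\pi/2-\alpha$. Let $a'$ have argument $\varphi-\delta$. Comparing components orthogonal to $a'$, we get

$$\Pi_{a'}u_a=\frac{\cos(\alpha-\delta)}{\cos\alpha}\,u_{a'}.$$

Run clockwise through the integer points on the boundary of $[-R,R]^2$. Consecutive arguments differ by some $\delta\in(0,\alpha]$, so every factor exceeds $1$. After a full turn $u_a$ has been multiplied by a number greater than $1$. □

The next lemma shows that an additional dimension lets a pair of directions imitate a new one. For finite sets $\mathcal A\subset\mathbb R^{d+1}$ and $\mathcal A'\subset\mathbb R^d$, write $\mathcal A\to\mathcal A'$ if the following holds: for each nonzero $u\in\mathcal A'$, the vector $(u,0)$ is a linear combination of two members of $\mathcal A$ whose last components are nonzero.

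LEMMA 5.2. *Suppose that $\mathcal A\to\mathcal A'$, that $\eta(G)<1$, and that $(\mathcal A',G)$ is unstable. Then $(\mathcal A,G\oplus\Lambda)$ is unstable for every sufficiently large scalar $\Lambda$.*

*Proof.* Put $\hat G:=G\oplus\Lambda$. Fix a nonzero $u\in\mathcal A'$ and a corresponding pair $a,a'\in\mathcal A$. These two vectors span a plane $W$, which has a basis of the form $(u,0)$, $(b,1)$. Let $\hat\Pi_u$ be the projection along $W$ onto the complementary subspace

$$W':=\{y:\ a^T\hat Gy=a'^T\hat Gy=0\}.$$

We first show that, for fixed $\Lambda$,

$$(\Pi_a\Pi_{a'})^k\to\hat\Pi_u\qquad(k\to\infty). \tag{5.1}$$

Scale $a$ and $a'$ so that $a^T\hat Ga=a'^T\hat Ga'=1$. Both projections fix $W'$ pointwise and leave $W$ invariant. On $W$ their product has the eigenvalues $0$ and

$$(a^T\hat Ga')(a'^T\hat Ga)=\sigma^2-\nu^2,$$

where $\sigma$ and $\nu$ are the contributions of the symmetric and skew parts of $\hat G$ to $a^T\hat Ga'$. Since $|\sigma|<1$ and $|\nu|\le\eta(G)<1$, this proves (5.1).

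Next let $\Lambda$ grow. We have $\hat\Pi_u(x,z)=(x-su-tb,\ z-t)$, where $s$ and $t$ solve

$$u^TG(x-su-tb)=0,\qquad\Lambda^{-1}b^TG(x-su-tb)+z-t=0.$$

As $\Lambda\to\infty$ this system tends to a nonsingular one, and $\hat\Pi_u$ tends to the map

$$(x,z)\mapsto(\Pi_u(x-zb),\,0).$$

The limit leaves $\mathbb R^d\times\{0\}$ invariant and acts there as $\Pi_u$.

Now take a product of the $\Pi_u$ with spectral radius greater than $1$. By continuity of the spectral radius, the corresponding product of the $\hat\Pi_u$ has the same property for large $\Lambda$. By (5.1) the property persists when each factor is replaced by a sufficiently high power of its $\Pi_a\Pi_{a'}$. □

LEMMA 5.3. *Let $n\ge13$, $p:=n-9$, $j:=\lceil\log_2p\rceil$ and $R_*:=2^{2^{p-j-2}}$. There is a spanning set $\mathcal A\subset\mathbb R^{p+3}$ of $n$ nonzero vectors and a chain*

$$\mathcal A\to\cdots\to Q_2(R_*).$$

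*Proof.* In $\mathbb R^p\times\mathbb R^2\times\mathbb R$ take

$$\mathcal A:=\{(e_i,0,1):1\le i\le p\}\ \cup\ \{(0,v,-1):v\in Q_2(1)\}.$$

This set has $p+9=n$ members and spans the space. The identities

$$(\pm e_i,v,0)=\pm\left[(e_i,0,1)+(0,\pm v,-1)\right],\qquad(0,v,0)=(0,v,-1)-(0,0,-1)$$

show that $\mathcal A\to O_p(1)\times Q_2(1)$. From $(z+z',v,0)=(z,v,1)+(z',0,-1)$ we then get

$$O_p(1)\times Q_2(1)\to O_p(2)\times Q_1(1)\to O_p(4).$$

Similarly, $(z+z',0)=(z,1)+(z',-1)$ gives $O_{d+1}(R)\to O_d(2R-2)$. After $j$ such steps we reach $O_{p-j}(2+2^{j+1})$. This set contains $Q_{p-j}(2)$, because $2^{j+1}\ge2p$, and we keep only that subset. Note that $p-j\ge2$, since $p\ge4$.

Finally, $(Rz+z',0)=R(z,1)+(z',-R)$ gives

$$Q_{d+1}(R)\to Q_d(R^2).$$

Applying this $p-j-2$ times leads from $Q_{p-j}(2)$ to $Q_2(R_*)$. □

We can now return to the algorithm.

THEOREM 5.4. *For every $n\ge13$ there is a positive definite $M\in\mathbb R^{n\times n}$ with*

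$$\eta(M)\le2^{-2^{n-12}/n}$$

*and the following property. Let $q:=-Me$ and let $E$ be any positive diagonal matrix. There are $B$ and $\bar\omega>0$ such that, for all $\lambda\in(0,1]$ and $\omega\in(0,\bar\omega)$, some $x^0>0$ and some schedule with time frame $B$ and no delays produce a bounded sequence with an accumulation point that does not solve (1.1).*

*Proof. Step 1: the matrix.* Start from Lemma 5.1 with $R=R_*$, and apply Lemma 5.2 backward along the chain of Lemma 5.3. We obtain a positive definite $G$ with $\eta(G)\le1/R_*$ for which $(\mathcal A,G)$ is unstable. Since $2^j<2n$, we have $\log_2R_*=2^{n-11-j}>2^{n-12}/n$.

Let $A$ be the matrix whose columns $a_1,\dots,a_n$ are the members of $\mathcal A$, and put

$$M:=A^TGA+\varepsilon I,\qquad Y_i:=I-\frac{e_iM_i^T}{M_{ii}}.$$

For $\varepsilon=0$ we have $AY_i=\Pi_{a_i}A$. As $A$ has full row rank, there are indices $i_1,\dots,i_l$ with

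$$\rho(Y_{i_l}\cdots Y_{i_1})>1. \tag{5.2}$$

Fix $\varepsilon>0$ so small that (5.2) still holds. Then $M$ is positive definite, $\eta(M)\le1/R_*$, and $e$ is the unique solution of (1.1).

*Step 2: the time frame.* The matrix $I-Y_i$ is idempotent, and $e_ie_i^TEM=E_{ii}M_{ii}(I-Y_i)$. Hence $\exp(-\sigma e_ie_i^TEM)\to Y_i$ as $\sigma\to\infty$. Put

$$\Delta_i:=B^{-1}I+(1-B^{-1})e_ie_i^T.$$

Choose first $\sigma$ and then $B$ so large that (5.2) holds with each $Y_i$ replaced by $\exp(-\sigma\Delta_iEM)$. Neither choice depends on $\lambda$ or $\omega$.

*Step 3: an expanding block of instants.* Let $\gamma:=\lambda\omega$. An *$i$-frame* consists of $B$ instants without delays. All components are updated at the first instant, and only component $i$ at the others. As long as the arguments of $(\cdot)_+$ are positive, an $i$-frame multiplies the error $x^t-e$ by

$$(I-\gamma e_ie_i^TEM)^{B-1}(I-\gamma EM)=I-\gamma B\Delta_iEM+O(\gamma^2).$$

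The power $\lfloor\sigma/(\gamma B)\rfloor$ of this matrix tends to $\exp(-\sigma\Delta_iEM)$ as $\gamma\to0$. Form a *block* from that many $i_1$-frames, then that many $i_2$-frames, and so on up to $i_l$. For small $\gamma$ the error matrix $W_\gamma$ of the block is invertible and $\rho(W_\gamma)>1$.

A single synchronous instant has error matrix $Z_\gamma:=I-\gamma EM$. Let $\|\cdot\|_E$ be the matrix norm induced by $\|E^{-1/2}x\|$. Since $E^{1/2}ME^{1/2}$ is positive definite, $Z_\gamma$ is invertible and $\|Z_\gamma\|_E<1$ for small $\gamma$. Choose $\bar\omega$ so that all these statements hold for $\gamma<\bar\omega$.

*Step 4: the schedule.* Let $P$ be the product of the error matrices used so far, initially $I$. If $\|P\|_E<1$, append a block. Otherwise append one synchronous instant. The resulting schedule has time frame $B$.

After each such step $\|P\|_E\le\|W_\gamma\|_E$, so the products at all instants are bounded. Also $\|P\|_E\ge1$ infinitely often. Otherwise $W_\gamma^kP$ would be bounded in $k$ for some invertible $P$, contradicting $\rho(W_\gamma)>1$. Hence some column of the products, say column $i$, does not tend to zero.

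Take $x^0:=e+\zeta e_i$ with $\zeta>0$ small. By induction on $t$, every argument of $(\cdot)_+$ is $1+O(\zeta)$, uniformly in $t$, and is therefore positive. The error thus follows the linear recursion forever. It is bounded and does not tend to zero, so $\{x^t\}$ has an accumulation point different from $e$. □

For example, at $n=25$ the construction gives a positive definite matrix that is not tolerant and has asymmetry at most $1/R_*=2^{-1024}$. The condition numbers and time frames in these examples come from limiting arguments, and we have not estimated them.

Theorems 4.2 and 5.4 together also show that the doubly exponential constant in Theorem 3.5 is unavoidable. For $n\ge13$, any constant for which that theorem holds is at least $\frac14\,2^{2^{n-12}/n}$.

## 6. Conclusion.

Exact symmetry is not needed for a small relaxation factor to compensate for an arbitrary time frame. If a positive semidefinite matrix has asymmetry at most $\theta/(4\Gamma_n)$, problem (1.1) is the optimality condition of a smooth convex program. When the problem is solvable, partially asynchronous SOR with $\lambda=1$ then converges linearly on the relaxation interval of [4], shortened by the factor $(1-\theta)/(1+\theta)$. On the other hand, for $n\ge13$ a doubly exponentially small asymmetry can defeat every sufficiently small relaxation factor, even without delays. The two bounds determine $\log_2\log_2(1/\eta_n)$ up to an additive term $O(\log n)$. The size of that term remains open.
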